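# Non-nested Model Selection and Averaging: Signal Strength, Correlation, and Oracle Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a complete nested collection of linear models, G. Cui and Yang (2026) showed that oracle model averaging (MA) improves substantially on oracle model selection (MS) exactly when signals near the noise level carry a nonvanishing share of the MS risk. They asked for a non-nested counterpart. We prove the same equivalence for every collection that contains the full model and is closed under unions and intersections, provided that the error covariance is well conditioned and the partial correlations of the covariates satisfy a summability condition. The signal is unrestricted. The result contains the nested theorem. It also covers all-subset regression with first-order autoregressive correlation, where the criterion can be read from the regression coefficients. For sub-Gaussian random designs with such a population covariance and bounded average signal strength, the criterion holds whenever $p=o(n)$. For all subsets of a standard Gaussian design, it fails for some signal whenever $p/n$ has a positive limit. If the design is only assumed to be well conditioned, the band around the noise level must be widened by powers of a signal-to-risk ratio, and we determine both exponents.

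## 1. Introduction

### 1.1 Selection and averaging of regression models

A regression analysis with several plausible models can keep one of them or combine their fitted values. Criteria such as Mallows' $C_p$ (Mallows, 1973) take the first route, while adaptive regression by mixing (Yang, 2001) and Mallows model averaging (Hansen, 2007) take the second. Such procedures are commonly judged against an oracle, namely the best single model or the best fixed weights. To learn what averaging can add, one must compare the two oracles with each other.

### 1.2 Oracle risk comparisons

Peng and Yang (2022) made this comparison for nested orthonormal expansions. They found a substantial relative gain under slowly decaying coefficients and a negligible gain under fast decay. Xu and Zhang (2022) allowed more general nested models and correlated errors. G. Cui and Yang (2026, Theorems 1 and 2) removed the decay and ordering conditions. For a complete nested collection with independent homoscedastic errors, they proved that the gain is substantial if and only if components near the noise level account for a nonvanishing share of the oracle MS risk. Their argument uses the pool-adjacent-violators algorithm (PAVA), and they list the non-nested case as an open problem.

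For all subsets of an orthogonal basis, both oracle risks have closed forms (Donoho and Johnstone, 1994; Peng, Li and Yang, 2023). For general non-nested collections, B. Cui and Yang (2026, Theorem 4.1) express the log ratio of the oracle risks, up to constants, as a sum along a reoptimization path that ends at the MA oracle. They impose two assumptions on that path, one of which bounds the squared bias by a multiple of the variance at every step. Their collections are more general than ours, but both their criterion and their assumptions refer to the solution of the averaging problem. Three questions therefore remain.

- *Does signal strength still decide the comparison?* With correlated covariates, the candidate projections do not commute, and the biases of different models can cancel.
- *How many random covariates can be allowed?* Even independent covariates have small sample correlations, which an average over $2^p$ models may exploit.
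- *What remains true under general correlation?* If signals far from the noise level can produce a gain, one would like to know how far away they can be.

### 1.3 Our contributions

We consider collections that contain the full model and are closed under unions and intersections, with a well-conditioned error covariance.

- *A necessary and sufficient condition for non-nested models.* We define the near-noise risk share through three selection problems. For nested models it equals the share of G. Cui and Yang (2026). Under summable partial correlations, Theorem 1 bounds the gain above and below in terms of this share, for every signal and sample size.
- *A dimension threshold for random designs.* For sub-Gaussian designs with summable population partial correlations and bounded average signal strength, the criterion holds when $p=o(n)$ (Theorem 2). This growth condition cannot be weakened, even for independent Gaussian covariates (Proposition 1).
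- *The width of the critical band.* For every well-conditioned design, a suitably widened band controls the gain, and neither of the two exponents that define it can be lowered (Theorem 3).

Section 2 gives the set-up. Sections 3, 4 and 5 treat short-range correlation, random designs and general well-conditioned designs. Section 6 concludes, and the Appendix contains the proofs.

## 2. Model set-up

We observe
$$y=\mu+\epsilon,\qquad \mu=X\beta\neq0,$$
where $X$ is an $n\times p$ matrix of full column rank. All quantities may depend on $n$. A candidate model is a set $S\subseteq\{1,\dots,p\}$, and $P_S$ is the projection onto the corresponding columns, with $P_\varnothing=0$. The candidate collection is denoted by $\mathcal M$.

**Assumption 1.** $\mathbb E\epsilon=0$, and $\Omega=\operatorname{Cov}(\epsilon)$ satisfies $\sigma^2I\preceq\Omega\preceq\tau\sigma^2I$ with $\sigma^2>0$.

**Assumption 2.** $\mathcal M$ contains $\{1,\dots,p\}$ and is closed under unions and intersections.

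Assumption 2 covers nested models, all subsets, unions of groups, and hierarchies in which a variable may enter only together with its prerequisites. Let $M_j$ be the smallest candidate containing $j$, and put $d_j=|M_j|$. The all-subset collection, which here includes the empty model, has $d_j=1$.

For a probability vector $w$ on $\mathcal M$, let $P_w=\sum_Sw_SP_S$. In noise units, the risk of $P_wy$ is $R(w)=\sigma^{-2}\mathbb E\|P_wy-\mu\|^2=B(w)+V(w)$, where
$$B(w)=\sigma^{-2}\|(I-P_w)\mu\|^2,\qquad V(w)=\sigma^{-2}\operatorname{tr}(P_w^2\Omega).$$
We write $R(S)$, $B(S)$ and $V(S)$ for a single model. The oracle MS risk and the relative oracle gain are
$$s_n=\min_{S\in\mathcal M}R(S)>0,\qquad G_n=1-\frac{\min_wR(w)}{s_n}.$$
The gain is *substantial* if $\liminf_nG_n>0$ and *negligible* if $G_n\to0$.

Finally, put
$$\Gamma=X^{\mathsf T}X/n,\qquad \theta=\sqrt n\,\beta/\sigma,$$
so that $\theta_j^2=1$ corresponds to the noise level. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Absolute values of vectors and matrices are taken entrywise, and so are inequalities written with $\le$.

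## 3. Improvability under short-range correlation

### 3.1 Main results

For $a,b>1$, let $S_a^+$ minimize $B(S)+V(S)/a$ over $\mathcal M$, with ties resolved in favor of smaller $B$. Let $S_b^-$ minimize $B(S)/b+V(S)$, with ties resolved in favor of smaller $V$. Define
$$f_n(a,b)=1-\frac{B(S_a^+)+V(S_b^-)}{s_n},\qquad f_n(c)=f_n(c,c).\tag{1}$$

An oracle would select $S_a^+$ if the noise variance were divided by $a$, so the bias of this model comes from weak signals. It would select $S_b^-$ if the noise variance were multiplied by $b$, so the variance of that model is spent on strong signals. The remaining share $f_n(a,b)$ is attributed to the band $[1/a,b]$.

As $\lambda$ increases, minimizers of $B+\lambda V$ have nondecreasing bias and nonincreasing variance. Hence $f_n(a,b)$ lies in $[0,1]$ and is nondecreasing in each argument.

**Assumption 3.** The columns of $X$ are scaled so that, for some positive definite matrix $\Sigma$, the following hold.

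(a) $\Sigma^{-1}=I-\Psi$, where $\Psi$ has zero diagonal, the series $N=\sum_{\ell\ge1}|\Psi|^\ell$ converges, and
$$\max_k\sum_j\sqrt{d_j}\,N_{jk}\le K.$$

(b) For some $0\le\delta\le1/4$, we have $\|(\Gamma-\Sigma)_{JJ}\|\le\delta(|J|/p)^{3/8}$ for every nonempty $J\subseteq\{1,\dots,p\}$.

The entries of $\Psi$ are the partial correlations under $\Sigma$. Part (a) is a uniform, weighted form of the walk-summability of Malioutov, Johnson and Willsky (2006). When the $d_j$ are bounded, it holds in each of the following cases.

- The row sums of $|\Psi|$ are bounded by a constant below one.
- The partial correlations are nonnegative after sign changes of the covariates, and $|\Sigma|$ has bounded row sums. In this case $I+N=|\Sigma|$. After rescaling, this includes the correlation matrix $(\phi^{|j-k|})$ for every fixed $|\phi|<1$.

Part (b) allows for sampling error and is used in Section 4. For a fixed design one may take $\Sigma=\Gamma$ and $\delta=0$. Put
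$$\eta_n=\delta\left(1+\frac{\|\mu\|^2}{p\sigma^2}\right)^{1/4},$$
which vanishes for every signal when $\delta=0$.

**Theorem 1.** *Under Assumptions 1–3, there is a constant $C$ depending only on $\tau$ and $K$ such that, for every $c>1$,*
$$\frac{f_n(c)^2}{Cc}\le G_n\le f_n(c)+C\left(c^{-1/5}+\eta_n\right).\tag{2}$$
*In particular, if $\tau$ and $K$ are fixed and $\eta_n\to0$, then*

*(i) the gain is substantial if and only if $\liminf_nf_n(c)>0$ for some fixed $c>1$;*

*(ii) the gain is negligible if and only if $f_n(c)\to0$ for every fixed $c>1$, or equivalently, $f_n(c_n)\to0$ for some $c_n\to\infty$.*

The criterion involves no averaging weights. It depends only on the models that an oracle would select at three noise levels.

**Remark 1 (The nested case).** Let $\mathcal M=\{\{1,\dots,m\}:1\le m\le p\}$, let $\Omega=\sigma^2I$, and let $X$ be any design of full column rank. Gram–Schmidt orthogonalization leaves every candidate projection unchanged, so Assumption 3 holds with $K=\delta=0$.

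The PAVA partition does not depend on the noise level. Besides the first component, $S_c^+$ contains exactly the blocks on which the average of $\theta_j^2$ is at least $1/c$, and $S_c^-$ contains those on which it exceeds $c$. By Proposition 2 of G. Cui and Yang (2026), a block $J$ with average $t$ contributes $|J|\min(t,1)$ to $s_n$. Thus (1) is the share of $s_n$ due to blocks with average in $[1/c,c]$, which is their $\tilde f_n(c)$. Their Theorems 1 and 2 are therefore special cases of Theorem 1.

### 3.2 Signal composition in all-subset regression

For all subsets, the criterion can be stated through the original regression coefficients, although the covariates are correlated. Define
$$g_n(c)=\frac{\sum_{j:\,1/c\le\theta_j^2\le c}\min(\theta_j^2,1)}{\sum_j\min(\theta_j^2,1)}.$$

**Corollary 1.** *Let $\mathcal M$ consist of all subsets. Suppose that Assumptions 1 and 3 hold with fixed $\tau$ and $K$, and that $\eta_n\to0$. Then parts (i) and (ii) of Theorem 1 hold with $g_n$ in place of $f_n$.*

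Within this class of designs, the magnitudes of the coefficients decide whether the gain is substantial or negligible. Their signs and positions do not matter. The next example shows that $K$ cannot be allowed to diverge, however slowly.

**Example 1 (Two nearly collinear covariates).** Take all subsets of two unit vectors $x_1,x_2$ with $x_1^{\mathsf T}x_2=\rho\uparrow1$, and let $\Omega=I$. After scaling, Assumption 3 holds with $\delta=0$ and $K=\rho/(1-\rho)$. Let $\mu=t(x_1+x_2)$ with $t^2=(1-\rho)^{-3/2}$.

Every proper submodel has squared bias at least $t^2(1-\rho^2)\to\infty$. Hence, for each fixed $c$, eventually $s_n=2$ and $f_n(c)=0$. The equal average of the two singleton models has variance at most $1$, and its bias vector $t(1-\rho)(x_1+x_2)/2$ tends to zero. Therefore $\liminf_nG_n\ge1/2$.

## 4. Improvability under random designs

Suppose now that the rows of $X$ are $\Sigma^{1/2}\xi_i$, where the $\xi_i$ are independent, centered and isotropic, with sub-Gaussian norm at most a fixed $L$. Risks and Assumption 1 are understood conditionally on $X$.

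**Theorem 2.** *Suppose that Assumptions 1, 2 and 3(a) hold with fixed $\tau$ and $K$, and that $p=o(n)$. Fix $M<\infty$. With probability tending to one, the following statements hold simultaneously for all $\beta$ with $0<\|X\beta\|^2\le Mn\sigma^2$, where $C$ depends only on $\tau,K,L,M$.*

*(i) Assumption 3(b) holds with $\eta_n\le C(p/n)^{1/8}$. Hence, for every $c>1$,*
$$\frac{f_n(c)^2}{Cc}\le G_n\le f_n(c)+C\left\{c^{-1/5}+(p/n)^{1/8}\right\}.$$

*(ii) If, in addition, $\Sigma=I$, $\Omega=\sigma^2I$ and $\mathcal M$ consists of all subsets, then*
$$\left|G_n-1+\frac{\sum_j\theta_j^2/(1+\theta_j^2)}{\sum_j\min(\theta_j^2,1)}\right|\le C(p/n)^{1/8}.$$

The bound on $\|X\beta\|^2/n$ is the standing signal condition of the nested literature. Part (ii) shows that the gain formula for orthogonal designs remains asymptotically exact. There is no logarithmic loss in the condition $p=o(n)$, and the following result shows that this condition is sharp.

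**Proposition 1 (Failure in the proportional regime).** *Let $X$ have independent standard normal entries, with $p\le n$ and $p/n\to\alpha\in(0,1]$. Let $\Omega=\sigma^2I$, let $\mathcal M$ consist of all subsets, and set $\beta_1=\sigma$ and $\beta_j=\sigma n^{-3/4}$ for $j\ge2$. Then $\|\mu\|^2/(n\sigma^2)\to_p1$ and $s_n/\sqrt n\to_p\alpha$. For every sequence $1<a_n=o(\sqrt n)$,*
$$\sup_{b>1}f_n(a_n,b)\to_p0,\qquad\text{whereas}\qquad G_n\ge\frac{\alpha}{16\pi}-o_p(1).$$

No coefficient in this example is near the noise level. The gain comes from a small weight on a very poor model that omits the strong covariate. The bias of that model offsets part of the bias left by the weak signals.

## 5. Improvability under arbitrary well-conditioned designs

We now replace Assumption 3 by an eigenvalue condition.

**Assumption 4.** $\kappa^{-1}I\preceq\Gamma\preceq\kappa I$.

Define the signal-to-risk ratio $\Lambda_n=\max\{1,\|\mu\|/(\sigma\sqrt{s_n})\}$.

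**Theorem 3.** *(i) Under Assumptions 1, 2 and 4, there is a constant $C$ depending only on $\tau$ and $\kappa$ such that, for every $c>1$,*
$$\frac{f_n(c)^2}{Cc}\le G_n\le f_n(c\Lambda_n^2,\,c\Lambda_n)+Cc^{-1/5}.\tag{3}$$

*(ii) Neither exponent of $\Lambda_n$ can be lowered. There are two sequences of all-subset problems with $\Omega=I$, fixed $\kappa$, $\|\mu\|^2=O(n)$, $\Lambda_n\to\infty$ and $\liminf_nG_n>0$ such that, for every $0<\varepsilon<1$,*
$$\sup_bf_n(\Lambda_n^{2-\varepsilon},b)\to0\ \text{ in the first},\qquad \sup_af_n(a,\Lambda_n^{1-\varepsilon})\to0\ \text{ in the second}.$$

Thus, for fixed $\tau$ and $\kappa$, a nonvanishing near-noise share is always sufficient for a substantial gain. It is also necessary when $\Lambda_n$ is bounded. The next example supplies the second sequence in part (ii). It also shows that $\|\Gamma-I\|\to0$ cannot replace Assumption 3 in Theorem 1.

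**Example 2 (A substantial gain with only strong signals).** Let $k$ be a power of two, and let $W$ be the Sylvester–Hadamard matrix of order $k$ divided by $\sqrt k$. Take $n=k^3$, $p=2k$, $\Omega=I$ and all subsets. For $0<\rho\le1/2$, set
$$\Gamma^{-1}=\begin{pmatrix}I&\rho W\\ \rho W^{\mathsf T}&I\end{pmatrix},\qquad 
\theta_j=\begin{cases}\rho\sqrt k/2,&j\le k,\\ k/2,&j>k.\end{cases}$$
The eigenvalues of $\Gamma^{-1}$ are $1\pm\rho$, so $B(S)\ge|S^c|\rho^2k/6$. If $1<b<\rho^2k/6$, the full model uniquely minimizes $B+\lambda V$ for all $\lambda\le b$. Then $s_n=2k$ and $f_n(a,b)=0$ for every $a>1$. Moreover, $\|\mu\|^2\asymp n$ and $\Lambda_n\asymp k$.

For $h\le k$, let $S_h$ omit variable $k+h$ and every $j\le k$ with $W_{jh}>0$. Each column of $W$ has at least $k/2$ positive entries, so $|S_h|\le3k/2$. Let $z_h$ be $k/2$ times the $(k+h)$th coordinate vector. Then $z_h$ vanishes on $S_h$, and $\Gamma^{-1}z_h$ agrees with $\theta$ outside $S_h$. By the normal equations,
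$$(I-P_{S_h})\mu=X\Gamma^{-1}z_h/\sqrt n.$$
The uniform average of $S_1,\dots,S_k$ therefore has squared bias $\bar z^{\mathsf T}\Gamma^{-1}\bar z=k/4$, where $\bar z=k^{-1}\sum_hz_h$. By convexity its variance is at most $3k/2$. Hence $G_n\ge1/8$.

With $\rho=k^{-1/4}$, we obtain $\|\Gamma-I\|\to0$ and $\min_j\theta_j^2\to\infty$, while the gain remains substantial.

## 6. Conclusion

For collections closed under unions and intersections, the near-noise risk share decides the oracle comparison when partial correlations are summable in the sense of Assumption 3. Under bounded average signal strength, sub-Gaussian sampling preserves this conclusion for $p=o(n)$. Outside these settings, cancellation of biases can create a gain that a fixed band does not detect.

We have not identified the largest class of designs for which the criterion holds, and we do not claim that the exponent $1/5$ is optimal. All results concern oracle weights. Whether estimated weights can recover the gains in Proposition 1 and Example 2 is a separate question.

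## Appendix: Proofs

We take $\sigma=1$, replace $X$ by $X/\sqrt n$, and drop the index $n$. Thus $\mu=X\theta$ and $\Gamma=X^{\mathsf T}X$. The constant $C$ may change from line to line and depends only on the parameters in the statement being proved. A subvector $v_J$ is padded with zeros when necessary, and $\circ$ is the entrywise product.

### A.1 Well-conditioned designs

Regard $w$ as the law of a random model $S$, with expectation $\mathbb E_w$, and put
$$U=S^c,\qquad \gamma_j=\Pr\nolimits_w(j\in S),\qquad \pi_j=1-\gamma_j,\qquad T_t=\{j:\gamma_j>t\}.$$
Let $L_Sv$ be the vector supported on $S$ with $\{\Gamma(v-L_Sv)\}_S=0$, so that $P_SXv=XL_Sv$. With $\bar\theta=\mathbb E_wL_S\theta$, we have $B(w)=\|X(\theta-\bar\theta)\|^2$.

If a random vector $u^S$ is supported on $S$, the Cauchy–Schwarz inequality gives
$$(\mathbb E_wu_j^S)^2\le\gamma_j\,\mathbb E_w(u_j^S)^2.\tag{A.1}$$
The definitions of $S_a^+$ and $S_b^-$ give, for all $T_+,T_-\in\mathcal M$,
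$$s\{1-f(a,b)\}\le B(T_+)+\frac{V(T_+)}a+V(T_-)+\frac{B(T_-)}b.\tag{A.2}$$
Comparison with an oracle MS model $S^*$ gives
$$V(S_a^+)\le as,\qquad B(S_b^-)\le bs.\tag{A.3}$$

**Lemma 1.** *Under Assumptions 1, 2 and 4, the following hold for every $w$, with $r=R(w)$.*

*(a) For $T\subseteq T'$, we have $\kappa^{-1}\|\theta_{T^c}\|^2\le B(T)\le\kappa\|\theta_{T^c}\|^2$ and $|T'\setminus T|\le V(T')-V(T)\le\tau|T'\setminus T|$.*

*(b) $\|\gamma\|^2\le\kappa^4r$. For $0<t<1$, we have $T_t\in\mathcal M$ and $|T_t|\le\kappa^4r/t^2$.*

*(c) $\mathbb E_wB(S)\le\|\mu\|\sqrt r$ and $\mathbb E_w\|\theta_U\|^2=\sum_j\pi_j\theta_j^2\le\kappa\|\mu\|\sqrt r$.*

*(d) $V(T_{1-\varepsilon})\le V(w)+C\varepsilon r$ for $0<\varepsilon\le1/2$.*

*(e) $\sqrt{B(T)}\le\sqrt{B(w)}+\sqrt\kappa\,\|\bar\theta_{T^c}\|$ for every $T$.*

*Proof.* The bias $B(T)$ is the minimum of $\|X(\theta-v)\|^2$ over vectors $v$ supported on $T$. This gives the first claim in (a), and the choice $v=\bar\theta_T$ gives (e). The second claim in (a) holds because $P_{T'}-P_T$ is a projection of rank $|T'\setminus T|$.

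For (b), let $D=\operatorname{diag}(\gamma)$. Since $P_S\succeq\kappa^{-1}X_SX_S^{\mathsf T}$, we have $P_w\succeq\kappa^{-1}XDX^{\mathsf T}$. The trace of the square is monotone on positive semidefinite matrices, so
$$V(w)\ge\operatorname{tr}(P_w^2)\ge\kappa^{-2}\operatorname{tr}\{(D^{1/2}\Gamma D^{1/2})^2\}\ge\kappa^{-4}\|\gamma\|^2.\tag{A.4}$$
The set $T_t$ is the union of the sets $\bigcap_{S\in\mathcal F}S$ over all subfamilies $\mathcal F\subseteq\mathcal M$ of total weight greater than $t$. It therefore belongs to $\mathcal M$.

Part (c) follows from $\mathbb E_wB(S)=\mu^{\mathsf T}(I-P_w)\mu$ and (a).

For (d), let $T=T_{1-\varepsilon}$. Expanding $\operatorname{tr}\{(P_w-P_T)^2\Omega\}\ge0$ gives
$$V(w)\ge V(T)-2\,\mathbb E_w\operatorname{tr}\{\Omega(I-P_S)P_T\}.$$
The matrix $(I-P_S)P_T$ has norm at most one and rank at most $|T\setminus S|$. The expected trace is therefore at most $\tau\sum_{j\in T}\pi_j\le\tau\varepsilon|T|\le C\varepsilon r$. ∎

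**Lemma 2.** *Under Assumptions 1, 2 and 4, every $T\in\mathcal M$ satisfies*
$$\{B(S^*)-B(T)\}^2\le Gs\{s+V(T)\}\quad\text{if }T\supseteq S^*,\tag{A.5}$$
$$\{V(S^*)-V(T)\}^2\le Gs\{s+B(T)\}\quad\text{if }T\subseteq S^*.\tag{A.6}$$
*Consequently, $G\ge f(c)^2/(Cc)$ for every $c>1$.*

*Proof.* We use the familiar risk formula for two nested models (see Peng and Yang, 2022). For $T_1\subsetneq T_2$, put $D_B=B(T_1)-B(T_2)$ and $D_V=V(T_2)-V(T_1)>0$. Weight $x$ on $T_2$ and $1-x$ on $T_1$ gives risk
$$B(T_2)+V(T_1)+(1-x)^2D_B+x^2D_V.$$
Its minimum over $[0,1]$ equals
$$R(T_1)-\frac{D_B^2}{D_B+D_V}=R(T_2)-\frac{D_V^2}{D_B+D_V}.$$
This proves (A.5) and (A.6).

One of $B(S^*)-B(S_c^+)$ and $V(S^*)-V(S_c^-)$ is at least $sf(c)/2$. In the first case, apply (A.5) to $T=S^*\cup S_c^+$. It satisfies $B(T)\le B(S_c^+)$, and $V(T)\le\tau(1+c)s$ by (A.3) and Lemma 1(a). In the second case, apply (A.6) to $T=S^*\cap S_c^-$. It satisfies $V(T)\le V(S_c^-)$ and $B(T)\le\kappa^2(1+c)s$. ∎

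### A.2 Control of bias cancellation

Suppose that Assumption 3 holds, and write $E=\Gamma-\Sigma$. The matrix $N$ is symmetric and nonnegative, with row sums at most $K$. Its operator norms on $\ell_1$, $\ell_2$ and $\ell_\infty$ are thus at most $K$. Convergence of the series implies $\||\Psi|\|<1$, and $|\Sigma|\le I+N$. Hence $I/2\preceq\Sigma\preceq(1+K)I$, and Assumption 4 holds with $\kappa=K+4$.

Define $L_S^\Sigma$ and $\bar\theta^\Sigma$ as above, with $\Sigma$ in place of $\Gamma$. For any $v$, the vector $z=\Sigma(v-L_S^\Sigma v)$ satisfies
$$z_S=0,\qquad z_U=v_U+\Psi_{UU}z_U.\tag{A.7}$$
The Neumann series gives $|z|\le(I+N)|v_U|$. Since $(I+|\Psi|)(I+N)=I+2N$, it follows that
$$|v-L_S^\Sigma v|\le(I+2N)|v_U|.\tag{A.8}$$
Likewise, the Schur complement formula $(\Sigma_{SS})^{-1}=I-\Psi_{SS}-\Psi_{SU}(I-\Psi_{UU})^{-1}\Psi_{US}$ gives
$$|(\Sigma_{SS})^{-1}|\le(I+N)_{SS}.\tag{A.9}$$

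The next lemma says that omitting a coefficient has a cost that no choice of weights can cancel. It is close in spirit to the positivity property of principal subsystems of H-matrices used by Pang and Chandrasekaran (1985) in linear complementarity.

**Lemma 3.** *Under Assumption 3(a), $\|\pi\circ\theta\|\le C\|\theta-\bar\theta^\Sigma\|$ for every $w$.*

*Proof.* Changing signs of covariates preserves $|\Psi|$, so we may assume $\theta\ge0$. Let $z=\Sigma(\theta-L_S^\Sigma\theta)$ and $\bar z=\mathbb E_wz=\Sigma(\theta-\bar\theta^\Sigma)$. In this proof, superscripts $\pm$ denote entrywise positive and negative parts. By (A.7) and $\theta\ge0$,
$$z^-\le\Psi^+z^-+\Psi^-z^+=|\Psi|z^-+\Psi^-z.$$
The last term is linear in $z$. Therefore $m=\mathbb E_wz^-$ satisfies $(I-|\Psi|)m\le|\Psi||\bar z|$. Multiplying by the nonnegative matrix $(I-|\Psi|)^{-1}$ yields $m\le N|\bar z|$, and so
$$\mathbb E_w|z|=\bar z+2m\le(I+2N)|\bar z|.$$
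Equation (A.7) also gives $\theta_U\le(I+|\Psi|)|z|$. Taking expectations and then norms, we obtain $\|\pi\circ\theta\|\le2(1+2K)\|\bar z\|$. Since $\|\Sigma\|\le1+K$, the lemma follows. ∎

**Lemma 4.** *Under Assumptions 1–3, there is $\eta_0>0$, depending only on $\tau$ and $K$, such that if $\eta\le\eta_0$, then for every $w$,*
$$\|\pi\circ\theta\|\le C\sqrt{R(w)},\qquad \|\bar\theta-\bar\theta^\Sigma\|\le C\eta\sqrt{R(w)}.$$

*Proof.* Let $r=R(w)$ and $A=T_{1/2}$. Then $|A|\le Cr$ and $\|\theta_{A^c}\|\le2\|\pi\circ\theta\|$.

*Step 1: a bilinear bound.* For integers $1\le k\le p$ and all vectors $u,v$,
$$|u^{\mathsf T}Ev|\le2\delta(k/p)^{3/8}\left(\|u\|+\frac{\|u\|_1}{\sqrt k}\right)\left(\|v\|+\frac{\|v\|_1}{\sqrt k}\right).\tag{A.10}$$
This follows from the block argument of Candès, Romberg and Tao (2006). Sort the entries of $u$ by magnitude and split them into blocks of length $k$. The Euclidean norms of the blocks sum to at most $\|u\|+\|u\|_1/\sqrt k$. Do the same for $v$, and apply Assumption 3(b) to each pair of blocks.

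*Step 2: decomposition.* The two sets of normal equations give
$$L_Sv-L_S^\Sigma v=(\Gamma_{SS})^{-1}\{E(v-L_S^\Sigma v)\}_S.$$
For $v=\theta_{A^c}$, this has norm at most $C\delta\|\pi\circ\theta\|$.

For $v=\theta_A$, put $\Delta=\theta_A-L_S^\Sigma\theta_A$. This vector is supported on $S\cup A$, and (A.8) gives
$$\|\Delta\|\le C\|\theta_U\|,\qquad \|\Delta\|_1\le C\sqrt{|A|}\,\|\theta_U\|.\tag{A.11}$$
Write $L_S\theta_A-L_S^\Sigma\theta_A=F_1-F_2$, where
$$F_1=(\Sigma_{SS})^{-1}(E\Delta)_S,\qquad F_2=(\Sigma_{SS})^{-1}E_{SS}(\Gamma_{SS})^{-1}(E\Delta)_S.$$
Put $Q=(\mathbb E_w\|\theta_U\|^2)^{1/2}$. Lemma 1(c) gives $Q\le C(\|\mu\|^2r)^{1/4}$.

*Step 3: the term $F_2$.* Two applications of Assumption 3(b) give
$$\|F_2\|\le C\delta^2(|S\cup A|/p)^{3/4}\|\theta_U\|\le C\delta(|S\cup A|/p)^{1/2}\|\theta_U\|.$$
By Lemma 1(b), $\mathbb E_w|S\cup A|\le3\|\gamma\|_1\le C\sqrt{pr}$. The Cauchy–Schwarz inequality now yields $\|\mathbb E_wF_2\|\le C\delta(r/p)^{1/4}Q$.

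*Step 4: the term $F_1$.* Fix a unit vector $v$. For $i\ge0$, let
$$J_i=\{j:2^{-i-1}<\gamma_j\le2^{-i}\},\qquad u_i=(\Sigma_{SS})^{-1}v_{S\cap J_i}.$$
Every model of positive weight lies in $\bigcup_iJ_i$, so $v^{\mathsf T}F_1=\sum_iu_i^{\mathsf T}E\Delta$. By (A.9),
$$\|u_i\|\le C\|v_{S\cap J_i}\|,\qquad \|u_i\|_1\le C\sqrt{|J_i|}\,\|v_{S\cap J_i}\|.$$
For nonempty $J_i$, apply (A.10) and (A.11) with $k=\max(|J_i|,|A|)\le\min(p,C4^ir)$. Since $\mathbb E_w\|v_{S\cap J_i}\|^2\le2^{-i}$, we obtain
$$|v^{\mathsf T}\mathbb E_wF_1|\le C\delta Q\sum_{i\ge0}2^{-i/2}\min(1,4^ir/p)^{3/8}\le C\delta(r/p)^{1/4}Q.$$
The last step sums two geometric series, split at $2^i=\sqrt{p/r}$.

*Step 5: conclusion.* Steps 2–4 and the bound on $Q$ give
$$\|\bar\theta-\bar\theta^\Sigma\|\le C\eta\sqrt r+C\delta\|\pi\circ\theta\|.\tag{A.12}$$
Since $\|\theta-\bar\theta\|\le\sqrt{\kappa r}$, Lemma 3 implies
$$\|\pi\circ\theta\|\le C(1+\eta)\sqrt r+C\delta\|\pi\circ\theta\|.$$
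As $\delta\le\eta$, the last term can be absorbed when $\eta_0$ is small. This proves the first assertion, and (A.12) then gives the second. ∎

### A.3 Proof of Theorem 1

The lower bound is Lemma 2. For the upper bound we may assume $\eta\le\eta_0$, since $G\le1$. Let $w$ be an MA oracle, so that $R(w)\le s$, and fix $0<\varepsilon\le1/2$. We construct one model whose variance is at most about $V(w)$, and another whose squared bias is at most about $B(w)$.

Let $T_-=T_{1-\varepsilon}$. Outside this set, $\pi_j\ge\varepsilon$. Lemmas 1 and 4 give
$$V(T_-)\le V(w)+C\varepsilon s,\qquad B(T_-)\le\kappa\varepsilon^{-2}\|\pi\circ\theta\|^2\le Cs/\varepsilon^2.\tag{A.13}$$

Next let $t=\varepsilon^2$, $A=T_{1/2}$ and $x=N(\pi\circ|\theta_A|)$. By Lemma 4 and Assumption 3(a),
$$\|x\|^2\le Cs,\qquad \sum_j\sqrt{d_j}\,x_j\le K\sqrt{|A|}\,\|\pi\circ\theta\|\le Cs.$$
Put $J=\{j:x_j>t\sqrt{d_j}\}$ and $T_+=T_t\cup\bigcup_{j\in J}M_j$. Then $T_+\in\mathcal M$, $A\subseteq T_+$, and
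$$|T_+|\le|T_t|+\|x\|^2/t^2\le Cs/t^2,\qquad \|x_{J^c}\|^2\le t\sum_j\sqrt{d_j}\,x_j\le Cts.$$

We now bound $\bar\theta^\Sigma$ outside $T_+$. For $j\notin A$, inequality (A.8) gives $|(\mathbb E_wL_S^\Sigma\theta_A)_j|\le2x_j$. By (A.1),
$$\|(\mathbb E_wL_S^\Sigma\theta_{A^c})_{T_t^c}\|^2\le t\,\mathbb E_w\|L_S^\Sigma\theta_{A^c}\|^2\le Ct\|\theta_{A^c}\|^2\le Cts.$$
Thus $\|\bar\theta^\Sigma_{T_+^c}\|\le C\varepsilon\sqrt s$, and Lemma 4 gives $\|\bar\theta_{T_+^c}\|\le C(\varepsilon+\eta)\sqrt s$. Parts (a) and (e) of Lemma 1 then yield
$$B(T_+)\le B(w)+C(\varepsilon+\eta)s,\qquad V(T_+)\le Cs/\varepsilon^4.\tag{A.14}$$

Substituting (A.13) and (A.14) into (A.2), we obtain
$$G\le f(c)+C\left(\varepsilon+\eta+\frac1{c\varepsilon^4}\right).$$
The choice $\varepsilon=c^{-1/5}/2$ proves (2). Parts (i) and (ii) follow by letting $n\to\infty$ and taking $c$ large. The formulation with $c_n$ follows from the monotonicity of $f_n$ and a diagonal argument. ∎

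### A.4 Proof of Corollary 1

Lemma 1(a) gives $s\asymp\sum_j\min(\theta_j^2,1)$, and $\delta\le\eta\to0$. We show that $G\to0$ if and only if $g(c)\to0$ for every fixed $c$.

Suppose first that the latter holds, and choose $c_n\to\infty$ with $g(c_n)\to0$. Fix $c$, and let $A=\{j:\theta_j^2>1\}$. Then $|A|=O(s)$, and all but $o(s)$ indices in $A$ have $\theta_j^2>c_n$. Since $B(S_c^-)\le cs$, Lemma 1(a) gives $|A\setminus S_c^-|=o(s)$. Hence
$$V(S_c^-)\ge V(A\cap S_c^-)\ge V(A)-o(s).$$
The set $T=A\cup S_c^+$ has size $O(s)$. Write $\theta_{A^c}=u+u'$, where $\|u\|_\infty^2\le1/c_n$, $\|u\|^2=O(s)$ and $\|u'\|^2=o(s)$. Then
$$\|(\Gamma\theta_{A^c})_T\|\le(1+K)\sqrt{|T|}\,\|u\|_\infty+\delta\|u\|+C\|u'\|=o(\sqrt s).$$
It follows that $\|P_TX\theta_{A^c}\|^2=o(s)$, and so
$$B(S_c^+)\ge B(T)=\|X\theta_{A^c}\|^2-o(s)\ge B(A)-o(s).$$
As $R(A)\ge s$, we conclude that $f(c)\to0$. Theorem 1 gives $G\to0$.

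Conversely, suppose that $G\to0$, and let $J=\{j:1/c\le\theta_j^2\le c\}$. Both $|J|$ and $\|\theta_J\|^2$ are $O(s)$. Applying (A.6) to $S^*\setminus J$ gives $|J\cap S^*|=o(s)$.

Put $z=X^{\mathsf T}(I-P_{S^*})\mu$. Then $\|z\|^2=O(s)$, and $\theta_j=(\Gamma^{-1}z)_j$ for $j\notin S^*$. For fixed $\varepsilon>0$, the set $F=\{j:|z_j|>\varepsilon\}$ has size $O(s)$, so (A.5) gives
$$\|z_F\|^2\le\kappa\{B(S^*)-B(S^*\cup F)\}=o(s).$$
We have $\|\Gamma^{-1}-\Sigma^{-1}\|\le C\delta$, and the row sums of $|\Sigma^{-1}|$ are at most $1+K$. Therefore
$$\|\theta_{J\setminus S^*}\|\le(1+K)\varepsilon\sqrt{|J|}+o(\sqrt s).$$
Since $\varepsilon$ is arbitrary, $\|\theta_{J\setminus S^*}\|^2=o(s)$, and hence $g(c)\to0$.

This proves part (ii) along every subsequence. By monotonicity and a diagonal argument, $\liminf_ng_n(c)=0$ for all $c$ if and only if, along some subsequence, $g_n(c)\to0$ for all $c$. Part (i) follows. ∎

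### A.5 Proof of Theorem 2

We use Theorem 4.6.1 of Vershynin (2018). It states that if an $n\times k$ matrix has independent, centered, isotropic rows with sub-Gaussian norm at most $L$, then with probability at least $1-2e^{-t^2}$ all its singular values lie within $CL^2(\sqrt k+t)$ of $\sqrt n$.

Let $u=(n/p)^{1/4}$. Apply this result to $\sqrt n\,X_J(\Sigma_{JJ})^{-1/2}$ for every $J$ of size $k$, with $t^2=u+2k\log(ep/k)$. Since $\binom pk\le(ep/k)^k$, the failure probabilities over all nonempty $J$ sum to at most $2e^{-u}\sum_{k\ge1}e^{-k}\to0$.

Now $k\log(ep/k)\le Cp(k/p)^{3/4}$ and $up=o(n)$. Outside the failure event, therefore,
$$\|E_{JJ}\|\le C\sqrt{up/n}\,(|J|/p)^{3/8}\quad\text{for all nonempty }J.$$
For large $n$, Assumption 3(b) thus holds with $\delta=C(p/n)^{3/8}$, and $\eta\le C(p/n)^{1/8}$. Theorem 1 completes part (i).

For part (ii), $\Sigma=I$ gives $\theta-\bar\theta^\Sigma=\pi\circ\theta$. Lemma 4 and $\|\Gamma-I\|\le\delta$ imply
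$$\left|B(w)-\|\pi\circ\theta\|^2\right|\le C\eta R(w).$$
Also, $(1+\delta)^{-1}XDX^{\mathsf T}\preceq P_w\preceq(1-\delta)^{-1}XDX^{\mathsf T}$. The argument for (A.4), used in both directions, gives $V(w)=\{1+O(\delta)\}\|\gamma\|^2$. Uniformly in $w$, therefore,
$$R(w)=\{1+O(\eta)\}\sum_j\left\{(1-\gamma_j)^2\theta_j^2+\gamma_j^2\right\}.$$
Minimizing over $\gamma\in[0,1]^p$ for MA and over $\gamma\in\{0,1\}^p$ for MS proves the claim. ∎

### A.6 Proof of Proposition 1

The rescaled columns $x_j$ are independent $\operatorname{Normal}(0,I/n)$ vectors. We have $\theta_1=\sqrt n$ and $\theta_j=n^{-1/4}$ for $j\ge2$. Put $q=\sum_{j\ge2}\theta_j^2\sim\alpha\sqrt n$.

*The risk share.* For each fixed $T$, the variable $B(T)$ is distributed as $\|\theta_{T^c}\|^2\chi^2_{n-|T|}/n$. The choices $T=\varnothing$ and $T=\{1\}$ give $\|\mu\|^2/n\to_p1$ and $s\le\{1+o_p(1)\}q$.

There are $e^{o(n)}$ sets of size at most $2a_nq=o(n)$. Chi-square concentration and a union bound show that $B(T)\ge\{1-o_p(1)\}q$ uniformly over these sets. By (A.3), $S_{a_n}^+$ is one of them with probability tending to one. Since $B(S_{a_n}^+)\le s$, it follows that $s/q\to_p1$ and
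$$\sup_bf(a_n,b)\le1-B(S_{a_n}^+)/s\to_p0.$$

*The gain.* Let $e=x_1/\|x_1\|$, and write $x_j=\xi_je+z_j$ with $z_j\perp e$ for $j\ge2$. Given $x_1$, the scalars $\xi_j$ are independent $\operatorname{Normal}(0,1/n)$ variables, independent of the Gaussian vectors $z_j$. Define
$$v=(I-P_{\{1\}})\mu=\sum_{j\ge2}\theta_jz_j,\qquad S=\{j\ge2:\xi_j>0\}.$$
Then $\|v\|^2/q\to_p1$. Let $Z_S$ have columns $z_j$, $j\in S$, and put $H=Z_S^{\mathsf T}Z_S$ and $h=\xi_S^{\mathsf T}H^{-1}\xi_S$. Since $X_S=e\xi_S^{\mathsf T}+Z_S$, the Sherman–Morrison formula gives
$$v^{\mathsf T}P_Se=\frac{v^{\mathsf T}Z_SH^{-1}\xi_S}{1+h}.$$

Conditionally on $x_1$ and the $\xi_j$, the matrix $nH$ is Wishart with $n-1$ degrees of freedom and identity scale. Hence $n\|\xi_S\|^2/h\sim\chi^2_{n-|S|}$, and $(1+h)^{-1}\to_p1-\alpha/2$.

Write $v=Z_S\theta_S+v'$. The first part contributes
$$\theta_S^{\mathsf T}\xi_S=\left\{\sqrt{\alpha/(2\pi)}+o_p(1)\right\}\sqrt q$$
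to the numerator. Given $x_1$, the $\xi_j$ and $Z_S$, the contribution of $v'$ is centered normal with variance at most $qh/n=o_p(1)$. Therefore
$$v^{\mathsf T}P_Se=\{\zeta+o_p(1)\}\sqrt q,\qquad \zeta=(1-\alpha/2)\sqrt{\alpha/(2\pi)}.$$

Let $u=\zeta/2$. Give weight $u\sqrt{q/n}\to0$ to $S$ and the remaining weight to $\{1\}$. Since $\|\sum_{j\ge2}\theta_jx_j\|=O_p(\sqrt q)$, the bias vector differs from $v+u\sqrt q\,(I-P_S)e$ by a vector of norm $o_p(\sqrt q)$. As $v\perp e$,
$$B(w)\le q\{1-2u\zeta+u^2+o_p(1)\}.$$
The triangle inequality for the Frobenius norm and $|S|\le n$ give $V(w)\le(1+u\sqrt q)^2$. Thus $R(w)\le q\{1-\zeta^2/2+o_p(1)\}$. Finally, $\zeta^2/2\ge\alpha/(16\pi)$. ∎

### A.7 Proof of Theorem 3

The lower bound in (3) is Lemma 2. For the upper bound, let $w$ be an MA oracle and fix $0<\varepsilon\le1/2$. By Lemma 1(c), both $\mathbb E_wB(S)$ and $\sum_j\pi_j\theta_j^2$ are at most $C\Lambda s$. Hence $T_-=T_{1-\varepsilon}$ satisfies
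$$V(T_-)\le V(w)+C\varepsilon s,\qquad B(T_-)\le C\Lambda s/\varepsilon.$$

Let $T_+=T_t$ with $t=\varepsilon^2/\Lambda$. Outside $T_+$ we have $\pi_j\ge1/2$. Using (A.1) and $\|\theta-L_S\theta\|^2\le\kappa B(S)$, we obtain
$$\|\bar\theta_{T_+^c}\|^2\le2t\left\{\|\theta_{T_+^c}\|^2+\kappa\,\mathbb E_wB(S)\right\}\le C\varepsilon^2s.$$
Lemma 1 now gives $B(T_+)\le B(w)+C\varepsilon s$ and $V(T_+)\le C\Lambda^2s/\varepsilon^4$. Apply (A.2) with $a=c\Lambda^2$, $b=c\Lambda$ and $\varepsilon=c^{-1/5}/2$. This proves part (i).

For the first sequence in part (ii), use Proposition 1 with $\alpha=1/2$ and $a_n=\sqrt n/\log n$. There $\Lambda^2/\sqrt n\to_p2$, so $\Lambda^{2-\varepsilon}\le a_n$ with probability tending to one. The singular values of the rescaled Gaussian design lie within $\sqrt{p/n}+o_p(1)$ of one (Davidson and Szarek, 2001, Theorem II.13). We may therefore choose deterministic realizations that satisfy Assumption 4 with a fixed $\kappa$ and have all the required limits.

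For the second sequence, use Example 2 with $\rho=1/2$. There $\Lambda\asymp k$, $G\ge1/8$, and $f(a,b)=0$ for all $a>1$ whenever $1<b<k/24$. ∎
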